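# A Short Proof of a Lipschitz Continuity Result for Parametric Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider finite-dimensional variational inequalities whose operator is uniformly $\alpha$-strongly monotone and $L$-Lipschitz in the parameter and the variable. The projection on the closed convex feasible set is assumed to be $M$-Lipschitz in the parameter, uniformly in the projected point. Passacantando and Raciti estimated the Lipschitz constant of the solution under these assumptions. We give a short proof of their theorem, based on the monotonicity of the projection and the Cauchy–Schwarz inequality. The proof needs no contraction estimate, no choice of step size and no auxiliary variational inequality. It yields the constant $(M+1)L/\alpha$, which never exceeds theirs. As a by-product, we obtain the best possible constant in dimension at least two.

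**Keywords:** parametric variational inequality; Lipschitz continuity; strong monotonicity; metric projection; network games

## 1. Introduction

Equilibrium models are often written as variational inequalities (VIs) whose data vary with time or with some other parameter. A bound on the speed of the solution then tells us how often the model must be solved to approximate the whole solution path. The general sensitivity theory can be found in [1], and the local Lipschitz behavior under moving polyhedral constraints was studied in [2]. Global Lipschitz constants for strongly monotone problems were derived in [3,4] and improved in [5]. Passacantando and Raciti [6] obtained a further improvement, and their main theorem ([6], Theorem 2) is the subject of this paper.

The proof in [6] writes the solution as a fixed point of a projected step and estimates a squared norm containing both the parameter and the variable. It then optimizes the step size, with a separate analysis when the Lipschitz and monotonicity constants coincide. The fixed point approach goes back to Dafermos [7], and a recent, concise version is given in ([8], Proposition 2.3 and Lemma 2.5).

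The work closest to ours is that of Nesterov and Scrimali [9] on quasi-variational inequalities. For an operator that does not depend on the parameter, they obtained the constant $ML/\alpha$ by letting the step size tend to infinity, and we borrow this idea from them. The resulting uniqueness condition for quasi-variational inequalities was shown to be sharp by Wachsmuth [10].

In this paper, we use that limit to extract one inequality directly from the monotonicity of the projection. The inequality is positively homogeneous in the increment of the operator. Hence, a projection on a half-line is enough to handle the variations of the operator and of the set together. This proves the theorem of [6] under its original assumptions, with a constant that is at least as good.

The paper is organized as follows. Section 2 contains the complete proof, its variants and a comparison with the earlier arguments. Section 3, which is not needed for that proof, determines the best constant. Section 4 revisits a network game from [6], and Section 5 concludes.

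## 2. Problem Formulation and Lipschitz Constant Estimates

Let $F:[0,T]\times\mathbb R^n\to\mathbb R^n$, and let $K(t)\subset\mathbb R^n$ be nonempty, closed and convex for every $t\in[0,T]$. We look for $x(t)\in K(t)$ such that

$$\langle F(t,x(t)),\,y-x(t)\rangle\ge 0,\qquad \forall\,y\in K(t). \tag{1}$$

**Definition 1.** *The map $F$ is uniformly $\alpha$-strongly monotone, with $\alpha>0$, if*

$$\langle F(t,x)-F(t,y),\,x-y\rangle\ge\alpha\|x-y\|^2,\qquad\forall\,x,y\in\mathbb R^n,\ \forall\,t\in[0,T].$$

The projection $p_K(y)$ of $y$ on a nonempty closed convex set $K$ is the unique $p\in K$ such that $\langle y-p,u-p\rangle\le0$ for all $u\in K$. This characterization has two immediate consequences:

- **(P1)** If $x$ solves (1) at time $t$, then $x=p_{K(t)}(x-\lambda F(t,x))$ for every $\lambda>0$.
- **(P2)** The projection is monotone: $\langle p_K(y_2)-p_K(y_1),\,y_2-y_1\rangle\ge0$. To see this, add the inequalities for $y_1$ and $y_2$, each tested at the other projection.

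As in [6], solvability for a fixed value of the parameter is taken from the classical existence theorem.

**Theorem 1** ([1], Theorem 2.3.3). *If $K\subset\mathbb R^n$ is nonempty, closed and convex, and $G:K\to\mathbb R^n$ is continuous and strongly monotone, then there is exactly one $x\in K$ such that $\langle G(x),y-x\rangle\ge0$ for all $y\in K$.*

We now state Theorem 2 of [6], together with the constant $\Lambda$ that our proof produces.

**Theorem 2** (General case). *Let $F$ be uniformly $\alpha$-strongly monotone. Suppose that there are $L>0$ and $M\ge0$ such that, for all $t_1,t_2\in[0,T]$ and $x,y\in\mathbb R^n$,*

$$\|F(t_1,x)-F(t_2,y)\|\le L\,(|t_1-t_2|+\|x-y\|), \tag{2}$$

$$\|p_{K(t_1)}(x)-p_{K(t_2)}(x)\|\le M\,|t_1-t_2|. \tag{3}$$

*Then (1) has a unique solution $x(t)$ for every $t$, and $x(\cdot)$ is Lipschitz continuous on $[0,T]$ with constant*

$$\Lambda=\frac{(M+1)L}{\alpha}.$$

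*Moreover, $\Lambda\le\Lambda_1$, so $x(\cdot)$ is also Lipschitz continuous with the constant of [6],*

$$\Lambda_1=\begin{cases}\displaystyle\inf_{z\in(0,2a)}\left[\frac{M}{1-s}+\frac{z(1+z)}{s(1-s)}\right], & \text{if } a<1,\\[3mm] M+2\sqrt{2M}+1, & \text{if } a=1,\end{cases}$$

*where $a=\alpha/L\in(0,1]$ and $s=\sqrt{z^2-2az+1}$.*

**Proof.** Theorem 1 gives existence and uniqueness. Fix $t_1,t_2$, write $\tau=|t_1-t_2|$, $x_i=x(t_i)$ and $p_i=p_{K(t_i)}$, and set

$$d=x_2-x_1,\qquad g=F(t_1,x_2)-F(t_1,x_1),\qquad w=F(t_2,x_2)-F(t_1,x_1).$$

For $\lambda>0$, let $y_i=x_i-\lambda F(t_i,x_i)$. Then $y_2-y_1=d-\lambda w$, and $p_i(y_i)=x_i$ by (P1). By (3), the vector $p_1(y_2)-p_1(y_1)$ is within $M\tau$ of $d$. Thus, (P2) gives

$$0\le\langle p_1(y_2)-p_1(y_1),\,y_2-y_1\rangle\le\langle d,\,d-\lambda w\rangle+M\tau\,\|d-\lambda w\|.$$

Dividing by $\lambda$ and letting $\lambda\to+\infty$, we obtain

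$$\langle d,w\rangle\le M\tau\,\|w\|. \tag{4}$$

Let $v$ be the point of $\{cw:c\ge0\}$ nearest to $g$. Then $\|g-v\|\le\|g-w\|$. Also $\|v\|\le\|g\|$, because $v$ is either $0$ or the orthogonal projection of $g$ on the line $\mathbb Rw$. Since (4) remains true with $v$ in place of $w$, we have

$$\alpha\|d\|^2\le\langle d,g\rangle=\langle d,v\rangle+\langle d,g-v\rangle\le M\tau\,\|g\|+\|d\|\,\|g-w\|. \tag{5}$$

By (2), $\|g\|\le L\|d\|$ and $\|g-w\|\le L\tau$. Hence, $\|d\|\le\Lambda\tau$.

It remains to compare $\Lambda=(M+1)/a$ with $\Lambda_1$. For $a=1$, the inequality is evident. For $a<1$ and $z\in(0,2a)$, we have $s<1$ and

$$s^2=(1-a)^2+(z-a)^2+2a(1-a)=(1-az)^2+(1-a^2)z^2,$$

so that $s\ge1-a>0$ and $s\ge1-az$. Therefore,

$$\frac{M}{1-s}\ge\frac Ma,\qquad \frac{z(1+z)}{s(1-s)}\ge\frac{z}{1-s}\ge\frac1a, \tag{6}$$

and $\Lambda_1\ge\Lambda$ follows by addition. □

The other estimates of [6] need no further argument.

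**Theorem 3** (Separate constants). *In Theorem 2, replace (2) by*

$$\|F(t_1,x)-F(t_2,y)\|\le L_t\,|t_1-t_2|+L_x\,\|x-y\|. \tag{7}$$

*Then the unique solution of (1) is Lipschitz continuous with constant*

$$\Lambda'=\frac{L_t+ML_x}{\alpha}.$$

**Proof.** The derivation of (5) is unchanged. Insert in it the bounds $\|g\|\le L_x\|d\|$ and $\|g-w\|\le L_t\tau$. □

Theorem 3 of [6] treats separable operators $F(t,x)=G(x)+H(t)$, which are a special case of (7). Put $a=\alpha/L_x$ and $\hat L=L_t/L_x$, so that $\Lambda'=(M+\hat L)/a$. For $a<1$, the constant $\Lambda_2$ of that theorem is the infimum above with its second term multiplied by $\hat L$. For $a=1$, it is $M+2\sqrt{2M\hat L}+\hat L$. Hence, $\Lambda'\le\Lambda_2$, by (6) in the first case and trivially in the second.

**Corollary 1** (Constant feasible region or constant operator). *Under the assumptions of Theorem 3, the solution is Lipschitz continuous with constant $L_t/\alpha$ if $K$ does not depend on $t$, and with constant $ML_x/\alpha$ if $F$ does not depend on $t$.*

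**Proof.** Take $M=0$ or $L_t=0$, respectively. □

The first constant is that of ([6], Corollaries 1 and 2). The second is that of [9]. It is at most the constant $M/(1-\sqrt{1-a^2})$ of ([6], Corollary 3), because $\sqrt{1-a^2}\ge1-a$.

**Remark 1** (Comparison with the earlier arguments). Besides the proof in [6], two known methods can be adapted to prove Theorem 2.

1. The contraction method of [7,8] is also short. It uses the nonexpansiveness of the projection, expands a square to find the Lipschitz factor $s$ of $I-\lambda F(t,\cdot)$, and restricts $z=\lambda L$ so that $s<1$. The outcome is the family of constants $(M+z)/(1-s)$, in which $z$ has still to be chosen. Since $s^2\ge1-a^2$, all these constants, as well as $\Lambda_1$, are at least $M/a^2$. In our proof, $s$ and $z$ appear only because they occur in the statement of $\Lambda_1$, and the constant grows like $1/a$.

2. The result of [9] requires a fixed operator. It can be applied after solving a third VI, with operator $F(t_1,\cdot)$ on the set $K(t_2)$. A second perturbation estimate, on a fixed set, and the triangle inequality then give $\Lambda$. Thus, the value of $\Lambda$ is implicit in earlier work. In our proof, (P2) gives the basic inequality (4) in one line, and (5) replaces both the third VI and the second estimate.

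## 3. Optimality of the Estimates

Inequality (4) is strong enough to determine the best constant. Under (7) and strong monotonicity we have $\alpha\le L_x$, and we set $\beta=\sqrt{L_x^2-\alpha^2}$.

**Theorem 4** (Best constant). *Under the assumptions of Theorem 3, the solution of (1) is Lipschitz continuous with constant*

$$\Lambda_*=\sqrt{M^2+\left(\frac{L_t+\beta M}{\alpha}\right)^2}.$$

*If $n\ge2$ and $T>0$, then, for any $0<\alpha\le L_x$ and $L_t,M\ge0$, no smaller constant is valid for all problems satisfying those assumptions.*

**Proof.** We keep the notation of Theorem 2 and set $R=\|d\|$, $\delta=M\tau$ and $h=g-w$. If $R\le\delta$, the bound is clear. Otherwise, let $r=\sqrt{R^2-\delta^2}$, and decompose each vector as $y=y_\parallel\,d/R+y_\perp$, with $y_\parallel\in\mathbb R$ and $y_\perp$ orthogonal to $d$.

Inequality (4) reads $Rw_\parallel\le\delta\,(w_\parallel^2+\|w_\perp\|^2)^{1/2}$. It implies $rw_\parallel\le\delta\|w_\perp\|$: this follows by squaring if $w_\parallel>0$, and is trivial otherwise. Moreover, $g_\parallel\ge\alpha R$ and $\|g\|\le L_xR$, so $\|g_\perp\|\le\beta R$. The triangle and Cauchy–Schwarz inequalities now give

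$$R(\alpha r-\beta\delta)\le rg_\parallel-\delta\|g_\perp\|\le rh_\parallel+\delta\|h_\perp\|\le R\,\|h\|\le R\,L_t\tau.$$

Thus, $r\le(L_t+\beta M)\tau/\alpha$, and $R^2=\delta^2+r^2\le\Lambda_*^2\tau^2$.

For the second claim, we use the rotation and dilation that appear in ([10], Theorem 3.6). For $u=(u_1,\dots,u_n)$, let

$$F(t,u)=(\alpha u_1-\beta u_2-L_t\,t,\ \ \beta u_1+\alpha u_2,\ \ \alpha u_3,\dots,\alpha u_n),\qquad K(t)=\{u:\ u_2=Mt\}.$$

The linear part $A$ of $F(t,\cdot)$ satisfies $\langle Au,u\rangle=\alpha\|u\|^2$ and $\|Au\|\le L_x\|u\|$. The projection on $K(t)$ replaces $u_2$ by $Mt$. Hence, all the assumptions hold. A point of $K(t)$ solves (1) exactly when all components of $F$ other than the second vanish. Therefore,

$$x(t)=t\left(\frac{L_t+\beta M}{\alpha},\,M,\,0,\dots,0\right),$$

and this path has speed $\Lambda_*$. □

Since $\alpha^2\Lambda_*^2=L_t^2+2\beta ML_t+M^2L_x^2$ and $0\le\beta\le L_x$, we obtain

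$$\Lambda_*\le\Lambda'\le\sqrt2\,\Lambda_*,$$

with $\Lambda_*=\Lambda'$ when $M=0$ or $L_t=0$. Taking $L_t=L_x=L$, we see that the short proof of Theorem 2 loses at most a factor $\sqrt2$ when $n\ge2$.

## 4. Application to Parametric Network Games

In Example 1 of [6], the Nash equilibrium of a game with eight players solves (1) with

$$F(t,x)=(I-\phi G)x-(t+5)\mathbf 1,\qquad K(t)=\prod_{i=1}^8[0,U_i(t)].$$

Here $G$ is a symmetric adjacency matrix, $\mathbf 1=(1,\dots,1)^\top$, and each positive bound $U_i$ is $\tfrac12$-Lipschitz. Let $q=\phi\rho(G)\in(0,1)$, where $\rho(G)$ is the spectral radius of $G$. We can take $\alpha=1-q$, $L_x=1+q$ and $L_t=\sqrt8$. The projection on a box acts componentwise, so (3) holds with $M=\sqrt2$. Theorem 3 then gives the constant $\sqrt2\,(3+q)/(1-q)$, which Table 1 compares with the values reported in ([6], Table 2).

**Table 1.** Lipschitz constants for the Nash equilibrium (last column rounded up).

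| $q$ | $\Lambda_1$ in [6] | $\Lambda_2$ in [6] | Theorem 3 |
|---|---|---|---|
| 0.1 | 33.18 | 11.18 | 4.88 |
| 0.5 | 96.82 | 30.31 | 9.90 |

## 5. Conclusions

We proved the main theorem of [6], under its original assumptions, from the two inequalities (4) and (5) and an elementary comparison of constants. The same argument covers the separable case and the corollaries of [6], and (4) also leads to the best constant for $n\ge2$. The extremal example has a nonsymmetric operator whenever $\alpha<L_x$. In view of the results of [10] for translated sets, a natural next step is to find the best constant when $F(t,\cdot)$ is a gradient, as it is in the game of Section 4.
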